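# Near-Optimal Auctions for Correlated Bidders via Gradient-based Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study revenue maximization for one item and $n$ bidders with arbitrarily correlated values, in the oracle model introduced by Ronen (2001). Each bidder has at most $m$ possible values, and the seller queries the prior after receiving the bids. The best known efficient auctions optimize over the few highest bidders, and their guarantee approaches a fraction $e/(e+1)\approx0.731$ of the optimal revenue. This leaves the question: *can a truthful auction do better without reading an exponentially large prior?*

We answer it for auctions that are truthful in expectation. We adapt the receding horizon inexact gradient method of Li and Li from online optimization to the space of bid profiles. For every fixed $\epsilon>0$, the resulting auction is exactly truthful, earns a $1-\epsilon$ fraction of the optimal revenue, and makes $D^{O(\log D\log\log D)}$ queries, where $D=nm$. We then show that every auction guaranteeing $e/(e+1)+\epsilon$ needs $D^{\Omega(\log D/\log\log D)}$ queries in the worst case. Hence $e/(e+1)$ is the exact threshold for polynomial time, and the cost of passing it is determined up to $\log\log$ factors in the exponent.

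## 1 Introduction

A seller has one item and faces $n$ bidders whose private values are drawn from a joint prior. She wants an auction of maximum expected revenue in which truthful bidding is dominant and no bidder regrets participating. For independent values, Myerson [1] gives the solution. For correlated values, the optimal randomized auction solves a linear program [3], but this program has a constraint for each of up to $m^n$ bid profiles.

Ronen [2] proposed to treat an auction as an algorithm that receives the bids, queries the prior, and computes the outcome for those bids only. The difficulty is that truthfulness couples the outcomes at different profiles, although they are computed in separate runs. The basic problem of the model is to find *the largest fraction of the optimal revenue that such an algorithm can guarantee in polynomial time.*

The known guarantees come from the $k$-lookahead auction, which runs the optimal auction for the $k$ highest bidders conditionally on the other bids. Ronen proved the ratio $1/2$. Dobzinski, Fu and Kleinberg [3] proved $(2k-1)/(3k-1)$ and gave a polynomial-time implementation for constant $k$. Chen, Hu, Lu and Wang [4] improved the ratio to $e^{1-1/k}/(e^{1-1/k}+1)$. Dobzinski and Uziely [5] then showed that this approach cannot pass $e/(e+1)$, even if only one bidder is excluded.

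Much less is known about other auctions. Ronen and Saberi [6] proved a limit of $3/4$ for deterministic polynomial-time *ascending* auctions. Papadimitriou and Pierrakos [7] proved NP-hardness of approximation for *deterministic* auctions with three bidders, where the randomized problem is easy. To the best of our knowledge, for auctions that are truthful in expectation, no ratio above $e/(e+1)$ was known in subexponential time, and no constant ratio below $1$ had been ruled out in polynomial time.

**Our contributions.** We introduce the Receding Horizon Auction (RHA). It takes its main idea from the algorithm RHIG of Li and Li [8]. Rather than solving a truncated problem exactly, it evaluates a few coordinates of an inexact gradient method on the whole problem. Separate runs then report parts of one global iterate, which makes the auction truthful.

We first bound the revenue under arbitrary small gradient errors (Theorem 1). The number of iterations is polylogarithmic in $nm$, regardless of the range of the values and probabilities.

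We then estimate the gradients by using early iterates as predictions of later ones. This gives a quasi-polynomial approximation scheme (Theorem 2).

Finally, we prove a nearly matching query lower bound for every ratio above $e/(e+1)$ (Theorem 3). It is unconditional and applies to all randomized adaptive algorithms. Thus there is no polynomial-time approximation scheme, and lookahead auctions are asymptotically optimal among polynomial-time auctions.

**Additional related work:** RHIG extends the method of [9], which assumes exact predictions. Gradient iterates are also evaluated on demand in multistage stochastic programming [10, 11], and the local simulation of distributed algorithms goes back to [12]. The view of an auction as a packing of conflicting price offers appears in [7]. Our multiplicative update and its analysis follow work on positive linear programs [13, 14, 15]. Our subsampling scheme is close to techniques for local matching and set cover algorithms [16, 17].

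The lower bound combines a variant of the value distribution of [5] with a new hard packing problem. The layered structure of that problem is in the spirit of [18, 19], and its analysis uses the two-sided counting idea of [20].

**Notation:** $[K]=\{1,\dots,K\}$, and $v_{-i}$ is $v$ without coordinate $i$. Logarithms are natural. A *line in direction $i$* in a product set is obtained by fixing all coordinates except the $i$-th.

## 2 Problem Formulation

Bidder $i$ has a value in a known finite set $V_i\subset\mathbb R_{\ge0}$ with $|V_i|\le m$. The profile $v\in V=V_1\times\dots\times V_n$ has an arbitrary probability mass function $F$. We write $D=nm$ and assume $D\geq2$.

An auction has winning probabilities $X_i(v)\geq 0$ with $\sum_iX_i(v)\le1$ and expected payments $P_i(v)$. We call it *truthful* if, for all $i$, $v\in V$ and $v_i'\in V_i$,
$$v_iX_i(v)-P_i(v)\ \ge\ \max\{0,\ v_iX_i(v_i',v_{-i})-P_i(v_i',v_{-i})\}.$$
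This is truthfulness in expectation with ex post individual rationality. The expectation is only over the coins of the auction.

**Protocols.** An *auction algorithm* knows $V$, and

- receives bids $v\in V$;
- adaptively queries $F(v')$ at profiles $v'$ of its choice;
- outputs at most one winner and the payments.

For every prior, the induced auction must be truthful. Queries are counted in the worst case, and running time is counted in real arithmetic operations.

**Oracle models.** One may instead query the conditional law of $k$ bidders given the others, with null conditioning events reported as such. Our upper bound needs only this oracle with $k=2$. Our lower bound holds for every constant $k$, because $m^k$ point queries simulate one conditional query.

**Performance metrics.** The revenue is $\mathrm{Rev}=\sum_vF(v)\sum_iP_i(v)$. The benchmark $\mathrm{OPT}$ is the maximum revenue of a truthful auction that knows $F$.

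## 3 Receding Horizon Auction (RHA)

### 3.1 Preliminary: RHIG and the auction program

In smoothed online convex optimization, each decision interacts only with the previous and the next one. Therefore one coordinate of the $W$-th gradient iterate depends only on data within $W$ stages. RHIG [8] computes this coordinate from predictions, using rough long-range predictions first and accurate short-range ones last. Its decisions together form one iterate of an inexact offline method, so a single offline analysis covers all of them.

To use this idea, we write the auction problem as a sparse program. A *ray* $r=(i,p,v_{-i})$ with $p\in V_i$ is an offer of price $p$ to bidder $i$ when the others bid $v_{-i}$. It contains the profiles $(v_i,v_{-i})$ with $v_i\ge p$, and its revenue is $c_r=p\sum_{v\in r}F(v)$. Consider
$$\max_{x\ge0}\ \langle c,x\rangle\qquad\text{s.t.}\qquad\lambda_v(x):=\sum_{r\ni v}x_r\le1\quad\forall v\in V.\tag{1}$$
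We call $\lambda_v$ the *load* of $v$. The following reformulation is standard.

**Lemma 1.** *The value of (1) is $\mathrm{OPT}$. For feasible $x$, consider the auction that on bids $v$ executes at most one offer, choosing each $r\ni v$ with probability $x_r$. It is truthful and has revenue $\langle c,x\rangle$.*

We discard rays with $c_r=0$ and profiles that lie on no remaining ray. The incidence graph between rays and profiles is exponentially large, but its degrees are at most $D$. It takes the place of the time axis in RHIG.

### 3.2 Our algorithm: RHA for correlated priors

Fix $0<\epsilon\le1/20$ and set
$$\Lambda=\log\frac{D^2}{\epsilon},\quad\mu=\frac\epsilon\Lambda,\quad\gamma=\epsilon^2,\quad\eta=\frac{\gamma\mu}4,\quad W=\Big\lceil\frac{\Lambda}{\eta\gamma}\Big\rceil=\Big\lceil\frac{4\Lambda^2}{\epsilon^5}\Big\rceil.$$
Revenues of different rays can differ by arbitrary factors, so we give each constraint its own scale $w_v=\max_{r\ni v}c_r$. Define
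$$y_v(x)=w_ve^{(\lambda_v(x)-1)/\mu},\qquad s_r(x)=\frac1{c_r}\sum_{v\in r}y_v(x),\qquad\Phi(x)=\langle c,x\rangle-\mu\sum_vy_v(x).$$
Then $\partial_r\Phi=c_r(1-s_r)$. The offline method is the multiplicative gradient ascent
$$x_r(0)=\frac1{2D},\qquad x_r(k+1)=x_r(k)\big(1+\eta(1-\hat s_r(k))\big),\tag{2}$$
where $\hat s_r(k)\in[0,2]$ estimates $\min\{s_r(x(k)),2\}$. Whatever the estimates are, the vector
$$\tilde x_r(k)=\frac{x_r(k)}{\max\{1,\max_{v\in r}\lambda_v(x(k))\}}\tag{3}$$
is feasible for (1).

Evaluating (2) with exact sums costs $D^{O(W)}$ queries. To reduce this, note that the summands change by at most a factor $2$ per iteration. Hence iterate $l$ predicts iterate $k$ within a factor $2^{k-l}$, and it is much cheaper to compute. Algorithm 1 screens many summands with long-range predictions and refines only a few. It uses the resolution
$$B=\big\lceil6\eta^{-2}\log\big(W(W+3)D^{2W+2}/\epsilon\big)\big\rceil.$$

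> **Algorithm 1: Receding Horizon Sum, $\mathrm{RHS}(k;(z_b)_{b\in\mathcal B})$**
>
> 1. **Inputs:** procedures for $z_b(0),\dots,z_b(k)>0$; independent uniform $U_b\in[0,1)$.
> 2. Let $A=\mathcal B$.
> 3. **For** $l=0,\dots,k$:
>    - Evaluate $z_b(l)$ for $b\in A$. Keep in $A$ those $b$ with $2^{k-l}Bz_b(l)+U_b\ge1$.
>    - If $|A|>4^{k-l+1}B$, **return** $2$.
> 4. **Return** $\min\{2,\ B^{-1}\sum_{b\in A}\lfloor Bz_b(k)+U_b\rfloor\}$.

The estimates in (2) are defined by
$$\hat\lambda_v(k)=\mathrm{RHS}\big(k;(x_r)_{r\ni v}\big),\quad\hat y_v(k)=w_ve^{(\hat\lambda_v(k)-1)/\mu},\quad\hat s_r(k)=\mathrm{RHS}\big(k;(\hat y_v/c_r)_{v\in r}\big).\tag{4}$$
Each estimate, indexed by $(v,k)$ or $(r,k)$, has its own uniform variables. They are drawn when first needed and reused afterwards.

> **Algorithm 2: Receding Horizon Auction (RHA)**
>
> 1. **Inputs:** bids $v$; accuracy $\epsilon$.
> 2. Draw $k$ uniformly from $\{0,\dots,W-1\}$.
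> 3. Compute $\tilde x_r(k)$ for all $r\ni v$ by expanding (2)–(4) recursively.
> 4. Execute at most one offer, choosing $r\ni v$ with probability $\tilde x_r(k)$.

We may regard all uniform variables as drawn before the bids arrive. They and $k$ determine one feasible vector $\tilde x(k)$, and the bids only select the coordinates that are computed. By Lemma 1, RHA is exactly truthful, even when some estimates are wrong.

The prior enters only through the signs of the $c_r$ and the ratios $c_{r'}/c_r$ of intersecting rays. Two-bidder conditional queries determine these.

## 4 General Revenue Analysis

We first make no assumption on how the gradient errors arise.

**Theorem 1 (General revenue bound).** *Suppose that $\hat s_r(k)\in[0,2]$ and $|\hat s_r(k)-\min\{s_r(x(k)),2\}|\le\gamma$ for all $r$ and all $k<W$. Then*
$$\frac1W\sum_{k=0}^{W-1}\langle c,\tilde x(k)\rangle\ \ge\ (1-19\epsilon)\,\mathrm{OPT}.$$

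**Comparison with lookahead auctions.** Theorem 1 shows that a near-optimal auction needs the prior only at profiles that differ from the bids in $O(\epsilon^{-5}\Lambda^2)$ coordinates. The $k$-lookahead auction also changes few coordinates, but always those of the same $k$ bidders. RHA follows chains of conflicting offers through any bidders, so the obstruction of [5] does not apply to it.

## 5 Stochastic Estimation Errors

Next, we account for the randomness and the cost of the estimates (4).

**Theorem 2 (Expected revenue and query bound).** *RHA is truthful and earns at least $(1-20\epsilon)\mathrm{OPT}$ for every prior. On every bid profile, its running time and number of queries are at most*
$$\mathrm{poly}(D,W)\,(64B)^{2W}=\exp\big(O(\epsilon^{-5}\Lambda^2\log(\Lambda/\epsilon))\big).$$

**The order of the bound.** For fixed $\epsilon$, the cost is $D^{O(\log D\log\log D)}$. The predictions reduce the branching per iteration from $\mathrm{poly}(D)$ to $\mathrm{polylog}(D)$. The next section shows that only $\log\log D$ factors remain to be saved in the exponent.

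## 6 A Lower Bound for All Auctions

**Theorem 3 (Lower bound).** *There is an absolute constant $c_0>0$ such that, for every $\epsilon>0$ and all sufficiently large $n$, there are value sets with $m\le n^2$ with the following property. Every auction algorithm making at most $n^{c_0\log n/\log\log n}$ queries satisfies, for some prior,*
$$\mathrm{Rev}<\Big(\frac e{e+1}+\epsilon\Big)\mathrm{OPT}.$$

**The hard prior.** There is one strong bidder and many weak bidders with values near $1$. The optimal auction offers the strong bidder a high price and sells to a weak bidder if he declines. For most weak bidders, such offers conflict with offers to the strong bidder and bring no net gain, as in [5].

The remaining offers conflict with one another. A hidden subfamily of them can be packed almost perfectly, while the others pass through a few bottleneck profiles. Recognizing a bottleneck requires a search among polynomially many profiles for bottlenecks of the previous level, and there are $\Theta(\log n/\log\log n)$ levels.

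For constant $k$, the $k$-lookahead auction runs in polynomial time [3] and earns at least $\frac{e^{1-1/k}}{e^{1-1/k}+1}\mathrm{OPT}$ [4]. Together with Theorem 3, this gives the following.

**Corollary 1.** *The supremum of the ratios guaranteed by polynomial-time auction algorithms is exactly $e/(e+1)$.*

## 7 Conclusion

We determined the best polynomial-time approximation ratio for single-item auctions that are truthful in expectation, in the oracle model. We also showed that a locally evaluated inexact gradient method reaches every ratio below $1$ at nearly the least possible query cost. The results concern worst-case complexity, and the constants in RHA are far from practical. Open directions include 1) removing the $\log\log$ gap; 2) the optimal dependence on $\epsilon$; 3) a constant number of values per bidder; and 4) the threshold when both the auction and the benchmark are deterministic.

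# Appendices

Appendices A, B and C prove Lemma 1, Theorem 1 and Theorem 2. Appendix D constructs the hard packing problem, and Appendix E uses it to prove Theorem 3.

## A Proof of Lemma 1

Let $x$ be feasible. A bidder with value $v_i$ who bids $v_i'$ has utility $\sum_{p\le v_i'}x_{(i,p,v_{-i})}(v_i-p)$. This is maximized at $v_i'=v_i$, where it is nonnegative. The revenue is $\langle c,x\rangle$ by definition.

Conversely, take a truthful auction, fix $i$ and $v_{-i}$, and list $V_i$ as $u_1<u_2<\cdots$. Adding the two incentive constraints between $u_{j-1}$ and $u_j$ shows that $X_i$ is non-decreasing. Individual rationality at $u_1$ and the downward incentive constraints give
$$P_i(u_k)\le\sum_{j\le k}u_j\big(X_i(u_j)-X_i(u_{j-1})\big),\qquad X_i(u_0):=0.\tag{5}$$
Set $x_{(i,u_j,v_{-i})}=X_i(u_j)-X_i(u_{j-1})$. Then $\lambda_v(x)=\sum_iX_i(v)\le1$, and (5) gives $\mathrm{Rev}\le\langle c,x\rangle$. ∎

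## B Proof of Theorem 1

We write $\lambda_v(k),y_v(k),s_r(k)$ for the values at $x(k)$, and $\operatorname{avg}$ for the average over $0\le k<W$. Let $g_r=1-\min\{s_r,2\}$ and $\hat g_r=1-\hat s_r$, both in $[-1,1]$. Note that $\Lambda\ge2$. Since the constant vector $1/D$ is feasible,
$$\sum_rc_r\le D\cdot\mathrm{OPT},\qquad\sum_vw_ve^{-\epsilon/\mu}\le\frac{\epsilon}{D^2}\,m\sum_rc_r\le\epsilon\,\mathrm{OPT}.\tag{6}$$

*Step 1: all loads stay at most $1+\epsilon$.* Initially they are at most $1/2$. If $\lambda_v(k)\ge1+\mu$, then every $r\ni v$ has $s_r(k)\ge ew_v/c_r>2$. Thus $\hat g_r(k)<0$, and the load decreases. Otherwise $\lambda_v(k+1)\le(1+\mu)(1+\eta)\le1+\epsilon$. Consequently,
$$\langle c,x(k)\rangle\le(1+\epsilon)\mathrm{OPT},\qquad\tilde x(k)\ge x(k)/(1+\epsilon).$$

*Step 2: the gradients are small on average.* Define
$$E_k=\sum_rc_rx_r(k)\,g_r(k)\,(1-s_r(k)),$$
in which every term is nonnegative. On the segment from $x(k)$ to $x(k+1)$, each load changes by at most $2\eta=\gamma\mu/2$. Hence the value $s'$ of $s_r$ at any point of the segment satisfies $|s'-s|\le\gamma s$, where $s=s_r(k)$.

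If $s\le2$, then $\hat g(1-s')\ge g^2-3\gamma$. If $s>2$, then $\hat g(1-s')\ge(1-\gamma)(1-2\gamma)(s-1)$. In both cases $\hat g(1-s')\ge\frac12g(1-s)-3\gamma$. The mean value theorem gives
$$\Phi(x(k+1))-\Phi(x(k))\ge\eta\big(E_k/2-6\gamma\,\mathrm{OPT}\big).$$
By Step 1 and (6), $\Phi(x(W))-\Phi(x(0))\le2\,\mathrm{OPT}$. Since $\eta W\ge2/\gamma$, we obtain
$$\operatorname{avg}E_k\le14\gamma\,\mathrm{OPT}.\tag{7}$$

*Step 3: the penalties bound the optimum.* We have $\log(x_r(W)/x_r(0))\le\log(4D)\le\Lambda$ and $\log(1+\eta\hat g)\ge\eta\hat g-\eta^2$. Therefore $\operatorname{avg}\hat g_r(k)\le\Lambda/(\eta W)+\eta\le2\gamma$, and so $\operatorname{avg}s_r(k)\ge1-3\gamma$. Multiply by $c_rx_r^*$ for an optimal $x^*$ and sum over $r$. Since $\lambda_v(x^*)\le1$,
$$(1-3\gamma)\mathrm{OPT}\le\operatorname{avg}\sum_vy_v(k).\tag{8}$$

*Step 4: combining the bounds.* By (6), profiles with load below $1-\epsilon$ contribute at most $\epsilon\,\mathrm{OPT}$ to $\sum_vy_v(k)$. Also, $s\le1+\epsilon+g(1-s)/\epsilon$ for every $s\ge0$. Using $\sum_vy_v\lambda_v=\sum_rc_rx_rs_r$, we get
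$$(1-\epsilon)\sum_vy_v(k)\le(1+\epsilon)\langle c,x(k)\rangle+E_k/\epsilon+\epsilon\,\mathrm{OPT}.$$
Averaging and applying (7) and (8) yields $(1+\epsilon)\operatorname{avg}\langle c,x(k)\rangle\ge(1-17\epsilon)\mathrm{OPT}$. Step 1 completes the proof. ∎

## C Proof of Theorem 2

### C.1 A supportive lemma

**Lemma 2 (Accuracy of RHS).** *Fix inputs with $z_b(l+1)/z_b(l)\in[1/2,2]$ for all $b$ and $l<k$, and let $Z=\sum_bz_b(k)$. The output of Algorithm 1 is within $\eta$ of $\min\{Z,2\}$ except with probability at most $(k+3)e^{-\eta^2B/6}$.*

*Proof.* Since $2^{k-l}z_b(l)\ge z_b(k)$, an item with $\lfloor Bz_b(k)+U_b\rfloor\ge1$ passes every test. Unless the algorithm returns early, it therefore outputs $\min\{2,\hat Z\}$, where $B\hat Z=\sum_{b\in\mathcal B}\lfloor Bz_b(k)+U_b\rfloor$. Here $B(\hat Z-Z)$ is a centered sum of independent Bernoulli variables with total mean at most $BZ$.

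Suppose $Z\le2$. Bernstein's inequality gives $\Pr(|\hat Z-Z|>\eta)\le2e^{-\eta^2B/6}$. The number of items satisfying test $l$ is a sum of independent indicators with mean at most $2^{k-l}B\sum_bz_b(l)\le2\cdot4^{k-l}B$. By the Chernoff bound, an early return at step $l$ has probability at most $e^{-2B/3}$.

Suppose $Z>2$. An early return is then exact, and
$$\Pr(\hat Z<2-\eta)\le e^{-B(Z-2+\eta)^2/(2Z)}\le e^{-\eta^2B/4}.\qquad∎$$

### C.2 Proof of the theorem

Truthfulness was shown in Section 3.2.

*Step 1: a corrected run.* Run (2) and (4) on the whole graph in the order $\hat\lambda(0),\hat s(0),\hat\lambda(1),\dots$, with the same uniform variables as RHA. Whenever an estimate misses its target $\min\{Z,2\}$ by more than $\eta$, replace it by the target.

We check by induction that this run satisfies the hypothesis of Theorem 1. If the hypothesis holds before iteration $k$, Step 1 of Appendix B bounds the loads up to iteration $k$ by $1+\epsilon$. Then $|\hat\lambda_v(k)-\lambda_v(k)|\le\eta$, so $\hat y_v(k)/y_v(k)\in[e^{-\gamma/4},e^{\gamma/4}]$. The error of $\hat s_r(k)$ is thus at most $2(e^{\gamma/4}-1)+\eta\le\gamma$.

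In this run, consecutive values of $x_r$ have ratio in $[1-\eta,1+\eta]$. Consecutive values of $\hat y_v$ differ by a factor of at most $e^{4\eta/\mu}\le2$. The inputs of each estimate are independent of its own uniform variables. By Lemma 2, each estimate is corrected with probability at most $(W+3)e^{-\eta^2B/6}$.

*Step 2: comparison with RHA.* For $k<W$, the value $\tilde x_r(k)$ depends only on estimates within distance $2W$ of $r$ in the incidence graph. There are at most $WD^{2W+1}$ of these. If none is corrected, the two runs agree on $\tilde x_r(k)$. By the choice of $B$, they disagree with probability at most $\epsilon/D$.

Since $\tilde x_r\in[0,1]$, (6) shows that the expected revenues differ by at most $\epsilon\,\mathrm{OPT}$. Theorem 1 now gives the revenue bound.

*Step 3: the cost.* Let $C_k$ and $C_k'$ be the worst-case numbers of recursive calls needed for one $x_r(k)$ and one $\hat y_v(k)$. Then $C_0=1$. The size limits in Algorithm 1 give, for all values of the uniform variables,
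$$C_k'\le1+D+\sum_{l=1}^k4^{k-l+2}BC_l,\qquad C_{k+1}\le1+C_k+DC_0'+\sum_{l=1}^k4^{k-l+2}BC_l'.$$
In particular $C_0'\le2D$. By induction, $C_k\le2D^2(64B)^{2k}$ and $C_k'\le2D^2(64B)^{2k+1}$.

Evaluating (3) for all rays through the bids requires at most $D^3$ values $x_r(k)$. Each call does $\mathrm{poly}(D,W)$ work of its own. Finally, $B=\mathrm{poly}(\Lambda/\epsilon)$. ∎

## D A Hard Packing Problem

Throughout Appendices D and E, $M\to\infty$ and
$$L=\Big\lfloor\frac{\log M}{5\log\log M}\Big\rfloor,\quad q=LM+1,\quad N=M^{10},\quad T=NM,\quad Q=M^{L/3}.$$

**Proposition 1.** *There are a nonempty set $S\subset\mathbb Z_q^N$, with no two points on a line, and random sets $I(a)\subsetneq[N]$ for $a\in S$, with the following properties. Call the line through $a\in S$ in direction $i$ active if $i\in I(a)$.*

*(i) One can choose weights $\omega_\ell\ge0$ on the active lines so that $\sum_{\ell\ni a}\omega_\ell\le1$ for all $a\in\mathbb Z_q^N$, and $\mathbb E\sum_\ell\omega_\ell\ge(1-o(1))|S|$.*

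*(ii) Consider a randomized algorithm that receives $a\in\mathbb Z_q^N$, adaptively reads $I(\cdot)$ at no more than $Q$ points, and outputs at most one direction. Let $x_i(a)$ be the probability that it outputs $i$, given $I$. Suppose that, for every realization of $I$, we have $x_i(a')\ge x_i(a)-1/T$ whenever $a_{-i}=a'_{-i}$. Then, uniformly over such algorithms,*
$$\mathbb E\sum_{a\in S}\sum_{i\in I(a)}x_i(a)=o(|S|).$$

### D.1 The construction

**Sources and hubs.** Call $a$ a *source* if $\sum_ia_i=0$ in $\mathbb Z_q$, and a *hub* otherwise. Split the nonzero residues into $L$ groups of size $M$. The *level* of a hub is the group of its coordinate sum. Every line then contains one source and $M$ hubs of each level.

Split the $N$ directions into $M^9$ classes of size $M$. Each source will be assigned a class. Its *base lines* are the $M$ lines through it in the directions of that class. Let $\Gamma$ be the bipartite graph that joins each source to the hubs on its base lines. Put $\xi=M^{-1/8}$.

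**Lemma 3.** *For large $M$, there are a class assignment and a set $S$ containing at least half of the sources such that, after deleting the other sources and their base lines, $\Gamma$ has no cycle of length at most $4L$, and every hub lies on at most $(1+\xi)M$ base lines.*

*Proof.* Assign classes independently and uniformly. Consider a cycle $a^1,h^1,\dots,a^j,h^j$, and put $h^0=h^j$. Each difference $h^t-h^{t-1}$ is nonzero and supported on the class of $a^t$. These differences sum to zero, so every class that occurs must occur at least twice. There are at most $j^jM^{9j/2}$ such class sequences.

Given $a^1$ and the classes, there are at most $(Mq)^{2j}$ choices for the edges. The $j$ distinct sources receive the prescribed classes with probability $M^{-9j}$. Hence a given source lies on a cycle of length at most $4L$ with probability at most
$$\sum_{j=2}^{2L}\big(jM^2q^2/M^{9/2}\big)^j=o(1).$$

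Next, fix a hub on a base line of a given source. The other $N-1$ lines through this hub have distinct sources, so they are base lines independently with probability $M^{-9}$. By the Chernoff bound, the source has a neighbor on more than $(1+\xi)M$ base lines with probability at most $Mq\,e^{-\Omega(\xi^2M)}=o(1)$.

Delete the sources of both kinds. For some assignment, at least half remain. ∎

We fix this assignment and $S$. From now on, base lines are those of the sources in $S$.

**Heavy hubs.** Let $\beta=L^{-2}$, and define $\theta$ by $1-(1-\theta)^M=\beta$. Then $\theta\le2\beta/M$. Make each hub *heavy* independently with probability $\theta$.

For a base line $\ell$, let $z_j(\ell)$ indicate that it contains a heavy hub of level $j$. These $L$ bits are independent Bernoulli$(\beta)$ variables. Call $\ell$ *clean* if $z(\ell)=0$, and *dirty* otherwise.

**Active lines.** For $z\in\{0,1\}^L$, define $\psi(z)=\psi_1$ by $\psi_{L+1}=1$ and
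$$\psi_j=\begin{cases}\beta\psi_{j+1},&z_j=0,\\[2pt]1+\frac{1-\beta}{\beta}(1-\beta\psi_{j+1}),&z_j=1.\end{cases}$$

**Lemma 4.** *The function $\psi$ has the following properties.*

*(a) $0<\psi\le1/\beta$.*

*(b) $\psi(0,\dots,0)=\beta^L$ and $\psi(0,\dots,0,1)\ge\beta^{L-1}$.*

*(c) The average of $\psi$ over $z_j\sim\mathrm{Bernoulli}(\beta)$ does not depend on $z_{j+1},\dots,z_L$.*

*Proof.* Both branches map $(0,1/\beta]$ into itself, and the second takes values at least $1$. This gives (a) and (b). For (c), the average of $\psi_j$ over $z_j$ equals $1$ for every $\psi_{j+1}$. Moreover, $\psi_1$ is an affine function of $\psi_j$ whose coefficients depend only on $z_1,\dots,z_{j-1}$. ∎

Given the heavy hubs, make each base line $\ell$ active independently with probability $\beta\psi(z(\ell))$. No other line is active. This defines the sets $I(a)$, and $|I(a)|\le M<N$.

### D.2 Proof of Proposition 1(i)

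Call a base line *good* if it is clean and active. This has probability $\kappa=(1-\beta)^L\beta^{L+1}$. The choice of $L$ gives $\kappa M\ge\sqrt M$ for large $M$.

Condition on $\ell$ being good, and fix one of its $q$ points. The lines through this point are otherwise disjoint. Hence the other base lines through it are good independently, each with probability at most $\kappa/(1-\theta)$. Their expected number is at most $(1+2\xi)\kappa M$.

By the Chernoff bound, with conditional probability at least $1-qe^{-\Omega(M^{1/4})}$, every point of $\ell$ lies on at most $(1+4\xi)\kappa M$ good lines. Give weight $1/((1+4\xi)\kappa M)$ to each good line with this property, and weight zero to all other lines. These weights are feasible. There are $M|S|$ base lines, so the expected total weight is $(1-o(1))|S|$. ∎

### D.3 Proof of Proposition 1(ii)

For the base line $\ell$ through $a\in S$ in direction $i$, write $x_\ell=x_i(a)$. The main step is the following comparison.

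**Lemma 5.** *For every base line $\ell_0$,*
$$\mathbb E[x_{\ell_0}\mathbb 1(\ell_0\text{ good})]\le\mathbb E[x_{\ell_0}\mathbb 1(\ell_0\text{ dirty})]+2Q(2/M)^{L/2}.$$

*Proof. Step 1: a tree of hidden variables.* Build a tree with root $\ell_0$ as follows.

- The children of $\ell_0$ are its $M$ hubs of level $L$.
- The children of a hub are all base lines through it other than its parent.
- A line whose parent has level $j\ge2$ has as children its $M$ hubs of level $j-1$.
- A line whose parent has level $1$ is called a *leaf*.

The other lines in the tree, including the root, are called *gates*. The *bit* of a gate indicates whether it has a heavy child. The path from the root to a leaf contains $L$ gates.

Replacing each line by its source maps the paths of the tree to non-backtracking walks in $\Gamma$ of length at most $2L$. By Lemma 3, the hubs of the tree are distinct and its lines have distinct sources. Also, a line of the tree contains no hub of the tree except its parent and children.

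Let $\mathcal R$ consist of the states of all hubs outside the tree and the activity of all base lines other than the leaves. Fix a value of $\mathcal R$ of positive probability for which $\ell_0$ is active and $z_1(\ell_0)=\dots=z_{L-1}(\ell_0)=0$. For other values, $\ell_0$ is not good. Given $\mathcal R$, each read of $I(\cdot)$ reveals the activity of at most one leaf and nothing else that is new.

*Step 2: the conditional law is Markov from the root down.* This law is proportional to the product of

- the Bernoulli$(\theta)$ weights of the hubs in the tree;
- a factor $f_\ell$ for each gate, equal to $\beta\psi(z(\ell))$ if the gate is active and $1-\beta\psi(z(\ell))$ otherwise;
- the conditional probability of the activity of each leaf.

Take a non-root gate $\ell$ whose parent $h$ has level $j$. The hidden variables enter $f_\ell$ only through $z_j(\ell)$ and the bit $z_{j-1}(\ell)$. By Lemma 4(c), the average of $f_\ell$ over the children of $\ell$ does not depend on the state of $h$. After division by this constant, $f_\ell$ times the weights of the children is a transition kernel from $h$ to those children.

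Thus, given the root bit, the hidden variables can be generated as follows. Independently for each gate $\ell$, draw a set $H_\ell$ of its children, including each with probability $\theta$ and conditioning on $H_\ell\ne\emptyset$. The heavy children of $\ell$ are $H_\ell$ if its bit is $1$, and there are none otherwise. The bit of a non-root gate, or the activity of a leaf, is obtained by comparing a fresh uniform variable with a threshold determined by $\mathcal R$ and the state of its parent.

A given child belongs to $H_\ell$ with probability $\theta/\beta\le2/M$. By Lemma 4(b), the root bit satisfies
$$\frac{\Pr(z_L(\ell_0)=1\mid\mathcal R)}{\Pr(z_L(\ell_0)=0\mid\mathcal R)}=\frac{\beta\,\psi(0,\dots,0,1)}{(1-\beta)\,\psi(0,\dots,0)}\ge1.\tag{9}$$

*Step 3: coupling the two values of the root bit.* Generate copy $0$ and copy $1$, with root bits $0$ and $1$, from the same sets $H_\ell$ and the same uniform variables. Suppose that a leaf differs between the copies. Then, at each of the $L$ gates on its path, the bits differ and the next hub belongs to $H_\ell$. In one of the copies, at least $L/2$ of these bits are $0$.

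Call a leaf *fragile* in a copy if at least $L/2$ gates on its path have bit $0$ in that copy and, at each such gate, the next hub belongs to $H_\ell$. Every differing leaf is fragile in some copy.

A copy does not use $H_\ell$ at gates where its bit is $0$. Conditionally on the whole copy, these sets therefore remain independent with their original laws. So any given leaf is fragile in that copy with conditional probability at most $(2/M)^{L/2}$.

Run the algorithm on both copies with the same coins. If the outputs differ, both runs read a common differing leaf, which is fragile in one of the copies. The leaves read in a run are determined by its own copy and the coins, and there are at most $Q$ of them. Hence the outputs differ with probability at most $2Q(2/M)^{L/2}$. It follows that
$$\mathbb E[x_{\ell_0}\mid\mathcal R,\,z_L(\ell_0)=0]\le\mathbb E[x_{\ell_0}\mid\mathcal R,\,z_L(\ell_0)=1]+2Q(2/M)^{L/2}.$$
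Multiply by $\Pr(z_L(\ell_0)=0\mid\mathcal R)$, apply (9), and average over $\mathcal R$. ∎

We now finish the proof of (ii). For every hub $h$, the hypothesis gives
$$\sum_{\ell\ni h}x_\ell\le\sum_ix_i(h)+N/T\le2.$$
Every dirty line contains a heavy hub, and the expected number of heavy hubs is $\theta LMq^{N-1}\le4|S|/L$. Hence $\mathbb E\sum_{\ell\text{ dirty}}x_\ell\le8|S|/L$.

Every active line is good or dirty. Summing Lemma 5 over the $M|S|$ base lines gives
$$\mathbb E\sum_{\ell\text{ active}}x_\ell\le\Big(\frac{16}L+2MQ(2/M)^{L/2}\Big)|S|=o(|S|).\qquad∎$$

## E Proof of Theorem 3

*Step 1: the prior.* Fix an integer $K\ge2$, to be chosen in terms of $\epsilon$. Let
$$d=\frac e{e-1},\qquad\sigma_k=\frac{K+1-k}K,\qquad u_k=\frac d{\sigma_k}\qquad(k\in[K]).$$
The strong bidder $0$ has the values $u_1<\dots<u_K$. Define a random pair $(y,k)$ with $1\le k\le y\le K$ by
$$\Pr(y\ge j)=\frac{d-1}{d-\sigma_j}\quad(j\in[K]),\qquad\Pr(k\ge j\mid y)=\sigma_j\quad(j\le y).\tag{10}$$
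Given $y$, every price $u_j$ with $j\le y$ earns $d$ from a bidder with value $u_k$. Moreover,
$$\Pr(k<y)=\frac1K\sum_{j=1}^{K-1}\frac{d-1}{d-j/K}\ge\int_0^1\frac{d-1}{d-s}\,ds-\frac1K=\frac de-\frac1K.\tag{11}$$

Each weak bidder $i\in[N]$ has a label $(t_i,a_i,b_i)\in[T]\times\mathbb Z_q\times\mathbb Z_K$. The labels are identified with distinct values in $[1-1/K,1]$, in such a way that a larger $t_i$ always means a larger value.

Draw $I$ as in Proposition 1. For $a\in S$, define
$$y_a(b)=\sum_{i\notin I(a)}b_i\pmod K,$$
with representatives in $[K]$. The prior $F_I$ is generated as follows.

1. Independently draw $a$ uniformly from $S$, $t$ uniformly from $[T]^N$, and $(y,k)$ from (10).
2. Draw $b$ uniformly subject to $y_a(b)=y$.
3. Give the strong bidder the value $u_k$.

Since $I(a)\neq[N]$, there are always $K^{N-1}$ choices in the second step. A point query to $F_I$ can therefore be answered by reading $I$ at no more than one point.

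*Step 2: the optimal revenue.* Take the weights $\omega$ of Proposition 1(i), and consider the following auction.

If $a\in S$, offer the strong bidder the price $u_{y_a(b)}$. Otherwise make him no offer.

For weak bidder $i$, let $\ell$ be the line through $a$ in direction $i$. If $\ell$ is active with source $a'$ and $k<y_{a'}(b)$, sell to him with probability $\omega_\ell$ at price $1-1/K$. This rule does not depend on his bid, because $\ell$ does not depend on $a_i$ and $y_{a'}$ does not depend on $b_i$. The auction is therefore truthful.

It is also feasible. The weak bidders together win with probability at most $1$. If $a\in S$, every active line through $a$ has source $a$, so they win only when the strong bidder declines. By (11),
$$\mathbb E\,\mathrm{OPT}\ge d+\Big(1-\frac1K\Big)\Big(\frac de-\frac1K\Big)-o(1).\tag{12}$$

*Step 3: truthfulness makes weak allocations almost constant on lines.* Take an auction algorithm that makes at most $Q$ queries. Let $\bar X_i(k,a,b)$ be its allocation averaged over $t$.

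For a weak bidder $i$, raising $t_i$ by one and changing $(a_i,b_i)$ arbitrarily raises his value, and hence cannot lower $X_i$. Averaging over $t$ gives
$$\bar X_i(k,a',b')\ge\bar X_i(k,a,b)-1/T\qquad\text{if }(a'_{-i},b'_{-i})=(a_{-i},b_{-i}).\tag{13}$$

Let $x_i(a)$ be the average of $\bar X_i(k,a,b)$ over uniform $k$ and $b$. It is the output probability of the algorithm that draws $(k,t,b)$ uniformly, runs the auction, and reports the winner if he is weak. By (13), Proposition 1(ii) applies to $x$.

*Step 4: inactive directions bring no gain.* Fix $I$ and $a\in S$. Let $\hat X_i(k,y)$ be the average of $\bar X_i(k,a,b)$ over $b$ with $y_a(b)=y$, for all $k,y\in[K]$.

If $i\notin I(a)$, shifting $b_i$ changes $y$ by any desired amount. By (13), $\hat X_i(k,y)$ then varies by at most $1/T$ with $y$. Define
$$\phi(k)=\max_{k'\ge k}\ \sum_{i\in[N]\setminus I(a)}\min_y\hat X_i(k',y).$$
This function is non-increasing and takes values in $[0,1]$. Given $(k,y)$, the weak bidders outside $I(a)$ pay at most $\phi(k)+N/T$ in total.

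Feasibility and the monotonicity of $X_0$ give $\hat X_0(k,y)\le1-\phi(k)$. By (5) and $u_j\sigma_j=d$, the expected payment of the strong bidder given $y$ is at most
$$d\hat X_0(y,y)\le d(1-\phi(y)).$$

We claim that, under (10),
$$\mathbb E\big[d(1-\phi(y))+\phi(k)\big]\le d.$$
The left side is affine in $\phi$, and $\phi$ is a convex combination of the functions $\mathbb 1(\,\cdot<j)$ for $1\le j\le K+1$. For $j=K+1$, the value is $1\le d$. For $j\le K$, it is
$$\Pr(y\ge j)(d+1-\sigma_j)+\Pr(y<j)=1+\Pr(y\ge j)(d-\sigma_j)=d.$$
This proves the claim.

*Step 5: completing the proof.* Given $a$, the expected payment of a weak bidder $i\in I(a)$ is at most $\sum_{k,y}\hat X_i(k,y)=K^2x_i(a)$. Steps 3 and 4 therefore give
$$\mathbb E\,\mathrm{Rev}\le d+\frac NT+\frac{K^2}{|S|}\,\mathbb E\sum_{a\in S}\sum_{i\in I(a)}x_i(a)=d+o(1).$$
Compare this with (12), noting that $d/(d+d/e)=e/(e+1)$. Choose $K$ large in terms of $\epsilon$. For all large $M$, some realization of $I$ then satisfies
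$$\mathrm{Rev}<\Big(\frac e{e+1}+\epsilon\Big)\mathrm{OPT}.$$

Given $n$, take $M=\lfloor(n-1)^{1/10}\rfloor$ and add bidders whose only value is $0$. For large $n$, we have $m=TqK\le M^{13}\le n^2$ and $Q\ge n^{c_0\log n/\log\log n}$ for an absolute constant $c_0>0$. ∎
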